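# Batch List-Decodable Linear Regression Below Logarithmic Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable linear regression with batches, an $\alpha$-fraction of the batches hold $n$ i.i.d. samples from a linear model in $\mathbb R^d$, and the others are arbitrary. Diakonikolas, Kane, Karmalkar, Liu and Pittas showed that small batches suffice when the covariates are isotropic and have Sum-of-Squares (SoS) certified moments. They argued informally that $n\ll\log(1/\alpha)$ is intractable, but the bound given by their reduction is polynomial in $d$ for every fixed $\alpha$.

We prove superpolynomial lower bounds under their assumptions. Let $H$ be the certified fourth-moment constant, and let $n\le H\log(1/\alpha)/60$. Unconditionally, nontrivial accuracy requires a list of size $d^{\Omega(\log d)}$. Suppose next that the covariates are also anti-concentrated at scale $\delta$, so that one sample per batch suffices statistically for a list of size $O(1/\alpha)$. Under the Exponential Time Hypothesis, every algorithm still needs time $d^{\Omega(\log(1/\delta))}$, which is $d^{\Omega(\log d)}$ for $\delta=1/d$. The range of $n$ is optimal up to a constant factor. The proofs use bent functions and a robust structure lemma for low-rank moment tensors.

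## 1 Introduction

When data are pooled from many contributors, each may supply only a few samples, and most may be unreliable. Knowing which samples share a contributor is then a useful resource. This paper asks how many samples per contributor an efficient learner needs, in the following model of [DJKS22, DKKLP25].

**Definition 1.1 (Batch List-Decodable Regression).** Let $D_{\beta^*}$ be the law of $(X,\langle\beta^*,X\rangle+\xi)$, where $X\in\mathbb R^d$ has an unknown distribution and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. Let $\alpha\in(0,1/2)$. The learner draws i.i.d. batches from $\alpha D_{\beta^*}^{\otimes n}+(1-\alpha)E$, where $E$ is arbitrary. Batches from the first component are *clean*. The learner achieves error $\epsilon$ if it outputs a list containing some $\hat\beta$ with $\|\hat\beta-\beta^*\|\le\epsilon$.

For $n=1$, the algorithms of [KKK19, RY20] need an SoS certificate that the covariates are anti-concentrated. Batches remove this need. Das, Jain, Kong and Sen [DJKS22] gave an efficient algorithm for $n=\tilde\Omega(1/\alpha)$. Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] reduced the batch size to $O(k^2Q^{2/k}\alpha^{-6/k})$ when $O(k)$ moments are certifiably bounded by $Q$. Their exponent of $d$ depends only on $k$. A bound $\|\beta^*\|\le R$ costs about $\log(R/\sigma)$ iterations.

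Their last appendix considers how much further the batch size could drop. Grouping single samples with inlier rate $\alpha^{1/n}$ produces batches with inlier rate $\alpha$. Combining this with the Statistical Query (SQ) bound of [DKPPS21], they suggest that $n\ll\log(1/\alpha)$ requires exponential time. However, the resulting SQ bound is $d^{\Omega(\alpha^{-1/(2n)})}$, which is a fixed polynomial when $n=c\log(1/\alpha)$. This leaves the following question.

> *With certified moments, can batches of size $o(\log(1/\alpha))$ be handled in time $d^{f(\alpha)}$ for some function $f$, at least when a short list exists?*

We show that the answer is no, assuming the Exponential Time Hypothesis (ETH).

### 1.1 Our Results

Our hard instances satisfy the following conditions, in which $C_0$ is a large absolute constant.

**Assumption 1.2 ($H$-regular covariates).**

1. $\mathbf E[XX^\top]=I$.
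2. $H\|v\|^4-\mathbf E\langle v,X\rangle^4$ is a sum of squares in $v$.
3. For every $j\ge3$, $H^{C_0j^2}\|v\|^{2j}-\mathbf E\langle v,X\rangle^{2j}$ is a sum of squares in $v$.

For constant $H$, this implies Assumption 1.2 of [DKKLP25] for any number of moments, with $Q$ independent of $d$. Throughout, $H\ge16$ is an integer, and we call the batches *small* if
$$n\le H\log(1/\alpha)/60 .$$

**Theorem 1.3 (List Size).** Let the batches be small, let $\sigma\ge0$, and let $d$ be a large power of four. Suppose an algorithm achieves error $0.99$ with probability at least $1/2$ for all unit vectors $\beta^*$ and all $H$-regular covariates. Then its list size is $d^{\Omega(\log d)}$, however many batches it draws.

The usual way to ensure a short list is anti-concentration. We call $X$ *$(\gamma,\delta)$-anti-concentrated* if $\Pr[|\langle v,X\rangle-a|\le\delta]\le\gamma$ for all unit $v$ and all $a\in\mathbb R$. Our main result is that the problem remains computationally hard under this promise.

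**Theorem 1.4 (Main Hardness Result).** Assume randomized ETH. For every $H$ and $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all fixed $\alpha,n$ for which the batches are small. Consider the task of achieving error $1/5$ with probability $2/3$, with a list of any size, when $\|\beta^*\|\le2$ and the covariates are $H$-regular and $(\gamma,\delta)$-anti-concentrated.

- (a) For every constant $\delta\in(0,c]$, the task cannot be solved in time $O(d^{\,c\log(1/\delta)})$.
- (b) For $\delta=1/d$, the task cannot be solved in time $O(d^{\,c\log d})$.

Both statements hold for every prescribed, efficiently computable noise level $\sigma=\sigma(d)\ge0$.

Two upper bounds put these theorems in context. They use standard tools, and part (a) is essentially in [KKK19, DKPPS21].

**Proposition 1.5 (Upper Bounds).** In each case below, a list of size $O(1/\alpha)$ can be found with probability $0.9$.

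- (a) If $X$ is $(\alpha/100,\delta)$-anti-concentrated, then $O(d/\alpha^3)$ batches of size one suffice, inefficiently, for error $4\sigma/\delta$.
- (b) Fix $H$ and $\alpha$. Suppose $X$ is $H$-regular, $\|\beta^*\|\le R$, $0<\sigma\le R/2$, and $n\ge CH\log(1/\alpha)$ for a large absolute constant $C$. Then error $O(\sqrt H\sigma)$ is achievable in time $d^{O(H\log(1/\alpha))}\operatorname{polylog}(R/\sigma)$.

Take $\gamma=\alpha/100$ and $\sigma=\delta/20$. The task in Theorem 1.4 is then statistically solvable without batches, yet its complexity changes at batch size $\Theta(H\log(1/\alpha))$. Above this threshold, $\log(R/\sigma)$ enters the running time polynomially. Below it, $\log(R/\sigma)$ must appear in the exponent of $d$. The lower bound applies to all algorithms and rests on a worst-case assumption.

The results have two limitations. The hard covariates are not subgaussian, so we obtain nothing new for Gaussian covariates. Also, our bounds are at most quasi-polynomial, so the suggestion of exponential time in [DKKLP25] remains unproved.

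### 1.2 Technical Overview

**Prior Techniques.** SQ lower bounds hide a direction by matching Gaussian moments. For fixed $\alpha$, this cannot give a superpolynomial bound, because [KKK19] then solves the Gaussian problem to constant accuracy in polynomial time when the noise is small. A worst-case reduction meets a different obstacle. It does not know $\beta^*$, so it must guess labels. In a typical direction, a hypercontractive vector looks Gaussian, and a guess succeeds with probability about $\sigma$.

**Guessing Labels.** We take $X$ to be the $\pm1$ truth table of a random quadratic polynomial over $\mathbb F_2$. Its moments have dimension-free SoS bounds. If $\beta$ is the normalized truth table of another quadratic, then $\langle\beta,X\rangle=\pm1$ whenever the sum of the two polynomials is bent. This event has constant probability, and conditioning on it preserves isotropy exactly. A random sign is therefore a good guess for $d^{\Omega(\log d)}$ regressors at once. The same is true for indicator vectors of subspaces.

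**Ruling Out Spurious Directions.** We encode the unique solution of a 3-CNF as a subspace $L$, and let $\beta^*$ be close to a normalized tensor power of $\mathbf 1_L$. We then add a small perturbation that smooths $X$ in every direction but has a guessable label. Gaussian noise handles all directions outside the solution space of a linearization of the formula. Inside that space, we show that every tensor far from the span of the true solution either has large approximate rank or exposes a subspace much smaller than $L$. One random test detects both cases.

**Restoring Isotropy.** The label of the perturbation is known only on an event that depends on $L$, and conditioning on this event distorts the covariance. We add back the complementary event with tiny probability and large scale. It is then so rare that guessing its label is cheap.

### 1.3 Related Work

**List-Decodable Regression.** Karmalkar, Klivans and Kothari [KKK19] showed that a list of size $d$ can be necessary without anti-concentration. Kane, Karmalkar and Price [KKP17] proved exponential list sizes for polynomial regression, whose features have no dimension-free hypercontractivity. Certificates of anti-concentration are developed further in [IK22, BKRTV24]. Recent SQ bounds for other robust regression models appear in [ABCS26, DGKPX26].

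**Worst-Case Hardness.** Hardt and Moitra [HM13] and Hopkins and Li [HL19] derive hardness for subspace recovery and for problems in robust mean estimation from small-set expansion. Testing whether a given point set is anti-concentrated is NP-hard; see [BKRTV24]. These results do not produce regression instances satisfying Assumption 1.2.

**Sources of Our Tools.** The link between moments of quadratic phases and self-dual codes is known from the invariant theory of the Clifford group [NRS01, GNW21]. Lin [Lin21] encodes a witness as the table of a linear map. Gaps between rank-one and higher-rank solutions of a linearized system drive the reductions in [AK14, BGLR24]. Lemma 3.5 is a robust relative of flat extension [CF96] and of the low-rank decoding in [KS14].

**Organization.** Section 2 collects preliminaries. Section 3.1 proves Theorem 1.3, Section 3.2 constructs the perturbation, and Section 3.3 proves Theorem 1.4.

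## 2 Preliminaries

**Notation.** Unmarked logarithms are natural. Unmarked norms of vectors and tensors are Euclidean. For measures, $\nu\le\mu$ means $\nu(S)\le\mu(S)$ for every event $S$. We use the grouping reduction of [DKKLP25] in the following form.

**Fact 2.1.** If the batches are small and a distribution $D$ satisfies $D\ge e^{-60/H}D_{\beta^*}$, then $D^{\otimes n}\ge\alpha D_{\beta^*}^{\otimes n}$. Hence $D^{\otimes n}$ is a valid input for $\beta^*$.

Randomized ETH asserts that, for some $\epsilon>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\epsilon N})$.

**Fact 2.2 ([CIKP08]).** Under randomized ETH there is $\epsilon_0>0$ such that no bounded-error algorithm finds the solution of every uniquely satisfiable $N$-variable 3-CNF in time $O(2^{\epsilon_0N})$.

Algorithms read real inputs to a requested precision. Our samplers produce $b$ bits of precision with overhead polynomial in $b$.

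**Sum-of-Squares Preliminaries.** Write $f\le_{\rm sos}g$ if $g-f$ is a sum of squares. Let $\|X\|_{(j)}$ be the least $a\ge0$ such that $\mathbf E\langle v,X\rangle^{2j}\le_{\rm sos}a^{2j}\|v\|^{2j}$. A standard Gaussian vector has $\|G\|_{(j)}^{2j}=(2j-1)!!\le2^{j^2}$.

**Fact 2.3.**

1. $\|X+X'\|_{(j)}\le\|X\|_{(j)}+\|X'\|_{(j)}$, and $\|TX\|_{(j)}\le\|T\|_{\rm op}\|X\|_{(j)}$ for every matrix $T$.
2. If $\operatorname{Law}(X')\le c\operatorname{Law}(X)$ away from the origin, then $\|X'\|_{(j)}^{2j}\le c\|X\|_{(j)}^{2j}$.
3. If $X,X'$ are independent, then $\|X\otimes X'\|_{(j)}\le\|X\|_{(j)}\|X'\|_{(j)}$.

The proof is in Appendix A.

## 3 Lower Bounds for List-Decodable Regression with Small Batches

### 3.1 Covariates with Guessable Labels

Let $\Omega$ be a finite vector space over $\mathbb F_2$. For a polynomial $q:\Omega\to\mathbb F_2$ of degree at most two, define $\chi_q\in\{\pm1\}^\Omega$ by $\chi_q(a)=(-1)^{q(a)}$. A *random phase vector* $\chi$ is $\chi_q$ for uniformly random $q$. Its entries are 4-wise independent uniform signs, since the second-order Reed–Muller code has no nonzero dual word of weight below eight [MS77]. Set $p=8/H\le1/2$, and define
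$$\mu_Z=(1-p)\operatorname{Law}(0,0)+2.5\,p\sum_{\pm}\operatorname{Law}\big(p^{-1/2}\chi,\ \pm p^{-1/2}\big).$$
This measure on covariate–label pairs has mass $1+4p$.

**Proposition 3.1.** Let $L\subseteq\Omega$ be a subspace of even dimension, and let $q^*$ have degree at most two. Let $\beta$ equal $\chi_{q^*}/\sqrt{|L|}$ on $L$ and zero elsewhere. There is a mean-zero isotropic vector $Z$ such that $\operatorname{Law}(Z,\langle\beta,Z\rangle)\le\mu_Z$ and
$$\|Z\|_{(2)}^4\le 15H/16,\qquad \|Z\|_{(j)}^{2j}\le H^{O(j^2)}\quad\text{for all }j.$$

We need two lemmas, proved in Appendix A.

**Lemma 3.2 (SoS Moment Bound).** We have $\|\chi\|_{(2)}^4\le3$, and $\|\chi\|_{(j)}^{2j}\le2^{j^2}$ for all $j$.

**Lemma 3.3 (Bent Conditioning).** If $\dim L=2m$, then the event $|\langle\chi,\mathbf 1_L\rangle|=\sqrt{|L|}$ has probability $\prod_{i=1}^m(1-2^{1-2i})>0.4$. Conditioned on this event, $\chi$ is symmetric and isotropic.

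*Proof of Proposition 3.1.* With probability $1-p$, let $Z=0$. Otherwise let $Z=p^{-1/2}\chi$, with $\chi$ conditioned on $|\langle\beta,\chi\rangle|=1$. Lemma 3.3, applied to $q+q^*$, gives the mean, the isotropy and the domination. Fact 2.3 gives $\|Z\|_{(j)}^{2j}\le2.5\,p^{1-j}\|\chi\|_{(j)}^{2j}$, and Lemma 3.2 finishes the proof. ∎

*Proof of Theorem 1.3.* Let $d=4^m$ and $L=\Omega=\mathbb F_2^{2m}$. Obtain $D$ by normalizing $\mu_Z$ and adding $\mathcal N(0,\sigma^2)$ noise to the label. Since $1+4p\le e^{60/H}$, the single distribution $D^{\otimes n}$ is a valid input for every $\beta^*=\chi_{q^*}/\sqrt d$, with $H$-regular covariates in each case.

Choose $q^*$ uniformly. The output list is independent of $q^*$. If $\|\hat\beta-\beta^*\|\le0.99$, then $v=\hat\beta/\|\hat\beta\|$ satisfies $\langle v,\beta^*\rangle\ge1/8$. For fixed $v$, Markov's inequality and Lemma 3.2 with $j=m$ bound the probability of this by
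$$64^m\,2^{m^2}d^{-m}=2^{-m(m-6)}.$$
The expected list size is therefore at least $2^{m(m-6)-1}$. ∎

### 3.2 Smoothing Routine

Let $s$ be the least integer with $0.8^s\le p$. Let $r$ be the least power of four with $r\ge68s/\gamma$, and put $t=s+4r+8$. Let $\mathbb F$ be the field with $r$ elements. For an integer parameter $k\ge1$, put $K=r^k$. Exponents written as $K^{\pm O(1)}$ depend only on $H$ and $\gamma$.

Let $\Phi$ be a uniquely satisfiable 3-CNF on $N$ variables, and let $\ell=\lceil N/(k\log_2r)\rceil$. After adding dummy variables fixed by unit clauses, view an assignment as $k$ blocks $w_1,\dots,w_k\in\mathbb F^\ell$. Let $\Omega=\mathbb F^k\times\mathbb F^\ell$. Spans are over $\mathbb F$, while phase vectors treat $\Omega$ as a space over $\mathbb F_2$.

Call an $\mathbb F$-subspace $U\subseteq\Omega$ *consistent* if both of the following hold:

- It contains no $(0,w)$ with $w\ne0$.
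- The partial assignment that sets block $i$ to $w$ whenever $(e_i,w)\in U$ falsifies no clause.

Subspaces of consistent subspaces are consistent, and inconsistency is always witnessed by at most three vectors. Let $L$ be the span of the vectors $(e_i,w_i)$ given by the solution of $\Phi$. Then $L$ is consistent and $|L|=K$. By uniqueness,
$$\text{every consistent }U\ne L\text{ has }|U|\le K/r. \tag{1}$$

Let $V_j\subseteq\mathbb R^{\Omega^j}$ consist of the tensors $Y$ for which $Y(a_1,\dots,a_j)$ depends only on $\operatorname{span}(a_1,\dots,a_j)$ and vanishes when that span is inconsistent. For $g\in\mathbb R^\Omega$ and $Y\in V_j$, the contraction $Y(g,\cdot)=\sum_ag_aY(a,\cdot)$ lies in $V_{j-1}$. Put
$$\psi=\mathbf 1_L,\qquad d=|\Omega|^t,\qquad \beta_0=K^{-t/2}\psi^{\otimes t}\in V_t .$$

A *probe* is $g=\chi-\sqrt K\,\mathbf e_0\in\mathbb R^\Omega$, where $\mathbf e_0$ is the indicator of $0\in\Omega$. Let $\Gamma=g_1\otimes\dots\otimes g_s$ for independent probes $g_i$, and define
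$$W=G_1+\Gamma\otimes G_2+G_3\,\mathbf e_0^{\otimes t}.$$
Here $G_1,G_2,G_3$ are independent standard Gaussians on $V_t^\perp$, $\mathbb R^{\Omega^{t-s}}$ and $\mathbb R$, respectively. One can sample $W$ from $\Phi$ without knowing $L$. Let $\mathcal E$ be the event that $\langle g_i,\psi\rangle=0$ for some $i$.

**Proposition 3.4 (Smoothing).**

- (a) The number $\pi=\Pr[\mathcal E^c]$ lies in $(0,p]$ and is an explicit function of $K$ and $s$. On $\mathcal E$, we have $\langle\beta_0,W\rangle=K^{-t/2}G_3$.
- (b) For every unit $v$, with probability at least $1-17s/r$ over the probes, the conditional law of $\langle v,W\rangle$ is Gaussian with variance at least $K^{-O(1)}$.

The main ingredient is the following lemma, proved in Appendix B.

**Lemma 3.5 (Structure Lemma).** There is $\tau=K^{-O(1)}$ with the following property. Let $4r+8\le j\le t$, and let $Y\in V_j$ have $\|Y\|=1$ and $Y(0,\dots,0)=0$. Let $M$ map $g$ to the component of $Y(g,\cdot)$ orthogonal to $\psi^{\otimes(j-1)}$. Then at least one of the following holds:

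- (i) $M$ has Frobenius distance at least $\tau$ from every matrix of rank at most $r$.
- (ii) There is $h\in\mathbb R^\Omega$ with $h_0=1$ and $\|h\|^2\le4K/r$ such that $\|Mg\|\ge\tau|\langle h,g\rangle|$ for all $g$.

For a tensor $Y$ of order $j$, let $\Delta(Y)$ be its distance from the line $\mathbb R\psi^{\otimes j}$.

**Lemma 3.6 (One Probe).** Let $4r+8\le j\le t$ and $Y\in V_j$. With probability at least $1-16/r$, a probe $g$ satisfies $\Delta(Y(g,\cdot))\ge K^{-O(1)}\Delta(Y)$.

*Proof.* Assume $\Delta(Y)>0$. Adding a multiple of $\psi^{\otimes j}$ to $Y$ changes neither side. We may therefore assume $Y(0,\dots,0)=0$ and $\|Y\|=1\ge\Delta(Y)$. The left side is $\|Mg\|$.

In case (i), obtain $M'$ by capping the singular values of $M$ at the $(r+1)$-st largest one. Then $\|M'\|_F^2\ge\max(\tau^2,\,r\|M'\|_{\rm op}^2)$. Put $b=\sqrt KM'\mathbf e_0$ and $S=\|M'\chi-b\|^2\le\|Mg\|^2$. By 4-wise independence, $\mathbf ES=\|M'\|_F^2+\|b\|^2$ and
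$$\operatorname{Var}S\le2\|M'^\top M'\|_F^2+4\|M'^\top b\|^2\le4\|M'\|_{\rm op}^2\,\mathbf ES\le4(\mathbf ES)^2/r .$$
Chebyshev's inequality gives $S\ge\tau^2/2$ except with probability $16/r$.

In case (ii), $\langle h,g\rangle=\langle h,\chi\rangle-\sqrt K$. Moreover, $\Pr[|\langle h,\chi\rangle|\ge\sqrt K/2]\le4\|h\|^2/K\le16/r$. ∎

*Proof of Proposition 3.4.* The dimension of $L$ over $\mathbb F_2$ is even. By Lemma 3.3, $\Pr[\langle g,\psi\rangle=0]$ is an explicit number in $[0.2,0.5]$. Since $G_1\perp\beta_0$, part (a) follows.

For (b), write $v=Y+v^\perp$ with $Y\in V_t$ and $v^\perp\in V_t^\perp$. The conditional variance is
$$\|v^\perp\|^2+\|v(g_1,\dots,g_s,\cdot)\|^2+v(0,\dots,0)^2 .$$
Applying Lemma 3.6 $s$ times gives $\epsilon=K^{-O(1)}\le K^{-t/2}/4$ with the following property. If $\Delta(Y)\ge K^{-t/2}/4$, then $\|Y(g_1,\dots,g_s,\cdot)\|\ge\epsilon$ except with probability $16s/r$.

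If $\|v^\perp\|^2\ge\epsilon^2/(4r(K+1)^s)$, the first term of the variance suffices. Otherwise there are two cases.

- Suppose $\Delta(Y)<K^{-t/2}/4$. Then $v$ is within $K^{-t/2}/2$ of $\langle v,\beta_0\rangle\beta_0$, and $|\langle v,\beta_0\rangle|\ge3/4$. Thus $|v(0,\dots,0)|\ge K^{-t/2}/4$.
- Suppose $\Delta(Y)\ge K^{-t/2}/4$. Since $\mathbf E[gg^\top]=I+K\mathbf e_0\mathbf e_0^\top$, Markov's inequality gives $\|v^\perp(g_1,\dots,g_s,\cdot)\|\le\epsilon/2$ except with probability $1/r$. So the second term is at least $\epsilon^2/4$ except with probability $17s/r$. ∎

### 3.3 Putting Things Together

**Proposition 3.7 (Sampler).** Given $\Phi$, $k$ and $\sigma$, one can sample in time $\operatorname{poly}(d,N)$ from a distribution $D\ge e^{-60/H}D_{\beta^*}$, where $\|\beta^*-\beta_0\|\le10^{-4}$. The covariates of $D_{\beta^*}$ are $H$-regular and $(\gamma,K^{-C})$-anti-concentrated, for some $C=C(H,\gamma)\ge1$.

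*Proof.* Put
$$J=2(2K)^t+1,\qquad\kappa=p\pi/J,\qquad\Lambda^2=\frac{J}{p(1-\pi)} .$$

**The clean distribution.** Take three independent mean-zero vectors:

- $Z$ comes from Proposition 3.1 for $\beta_0$, the normalized indicator of $L^t\subseteq\Omega^t$.
- $W$ is as in Section 3.2, conditioned on $\mathcal E$.
- $W'$ is zero with probability $1-\kappa$. Otherwise it is $\Lambda\,\Gamma\otimes\chi'$, where $\Gamma$ is a fresh copy conditioned on $\mathcal E^c$, and $\chi'$ is an independent phase vector on $\Omega^{t-s}$.

Fact 2.3 and Lemma 3.2 give $\|g\|_{(j)}\le2^{j/2}+\sqrt K$. Since $\pi\le1/2$ and $\kappa\le\pi$, they also give $\|W+W'\|_{(j)}\le K^{O(1)}2^{(s+1)j/2}$, uniformly in $j$. Choose $\eta=K^{-O(1)}$ so that
$$\eta\|W+W'\|_{(j)}\le0.01\cdot2^{(s+1)(j-2)/2}\quad\text{for all }j\ge1. \tag{2}$$

Let $X_0=Z+\eta W+\eta W'$. Because $\kappa\Lambda^2=\pi/(1-\pi)$,
$$\mathbf E[\Gamma\Gamma^\top\mid\mathcal E]+\kappa\Lambda^2\,\mathbf E[\Gamma\Gamma^\top\mid\mathcal E^c]=\frac{\mathbf E[\Gamma\Gamma^\top]}{1-\pi}.$$
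The covariance of $X_0$ is therefore
$$\Sigma=I+\eta^2\Big(\Pi_{V_t^\perp}+(\mathbf e_0\mathbf e_0^\top)^{\otimes t}+\frac{(I+K\mathbf e_0\mathbf e_0^\top)^{\otimes s}\otimes I}{1-\pi}\Big),$$
where $\Pi$ denotes orthogonal projection. This matrix can be computed without knowing $L$. By (2), $I\preceq\Sigma\preceq(1+10^{-4})I$. Set $X=\Sigma^{-1/2}X_0$ and $\beta^*=\Sigma^{1/2}\beta_0$.

**Regularity.** The vector $X$ is isotropic, and
$$\|X\|_{(2)}\le(15H/16)^{1/4}+0.01\le H^{1/4}.$$
Since $s=O(\log H)$, Proposition 3.1 and (2) also give $\|X\|_{(j)}^{2j}\le H^{C_0j^2}$ for an absolute constant $C_0$.

**Anti-concentration.** Fix a unit $v$, and condition on everything except $G_1,G_2,G_3$. Apply Proposition 3.4(b) in the direction of $\Sigma^{-1/2}v$. Except with probability $17s/(r(1-\pi))\le\gamma/2$, the variable $\langle v,X\rangle$ is then Gaussian with variance at least $K^{-O(1)}$. For large $C$, such a Gaussian gives mass at most $\gamma/2$ to every interval of length $2K^{-C}$.

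**Domination.** The number $\langle\psi^{\otimes t},\Gamma\otimes\chi'\rangle$ is an integer of absolute value at most $(2K)^t$. Hence the law of $(W',\langle\beta_0,W'\rangle)$ is at most
$$\mu'=(1-\kappa)\operatorname{Law}(0,0)+\frac\kappa\pi\sum_{|i|\le(2K)^t}\operatorname{Law}\big(\Lambda\,\Gamma\otimes\chi',\ \Lambda K^{-t/2}i\big),$$
where $\Gamma$ is now unconditioned. This measure has mass at most $1+p$. Let $D$ be the output law of the following procedure, which does not use $L$.

> **Algorithm 1 (Sampler).**
> 1. Draw $(Z,y_1)$ from the normalization of $\mu_Z$ on $\Omega^t$.
> 2. Draw $W$ without conditioning, and set $y_2=K^{-t/2}G_3$.
> 3. Draw $(W',y_3)$ from the normalization of $\mu'$, and draw $\xi\sim\mathcal N(0,\sigma^2)$.
> 4. Return $\big(\Sigma^{-1/2}(Z+\eta W+\eta W'),\ y_1+\eta y_2+\eta y_3+\xi\big)$.

The three clean covariate–label laws are at most $1+4p$, $1/(1-\pi)\le1+2p$ and $1+p$ times the corresponding sampled laws. The product of these factors is at most $e^{7p}\le e^{60/H}$. Since $\langle\beta^*,X\rangle=\langle\beta_0,X_0\rangle$, the proposition follows. ∎

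*Proof of Theorem 1.4.* Suppose the task can be solved in time $T$, and let $k\le\sqrt N$ satisfy $K^{-C}\ge\delta$. Then $2^{N/k}\le d\le2^{O(N/k)}$, with constants depending on $H$ and $\gamma$. Run the assumed algorithm on $D^{\otimes n}$, which is a valid input by Fact 2.1 and Proposition 3.7. With probability $2/3$, some output satisfies $\|\hat\beta-\beta_0\|\le0.201$.

For this output, let $S=\{x\in\Omega^t:\hat\beta_x\ge K^{-t/2}/2\}$. Then
$$|S\triangle L^t|\le4(0.201)^2K^t<K^t/4 .$$
If $x\in L^t$, then $|S\cap(S+x)|\ge K^t-2|L^t\setminus S|>K^t/2$. If $x\notin L^t$, then $|S\cap(S+x)|\le2|S\setminus L^t|<K^t/2$. This test recovers $L^t$, and hence the solution of $\Phi$. Trying every output and checking the resulting assignment takes total time $\operatorname{poly}(T,d,N)$.

For (a), take the largest $k$ with $r^{-Ck}\ge\delta$, so that $k=\Theta(\log(1/\delta))$. The total time is $2^{O((c+1/k)N)}$. Since $\delta\le c$, this contradicts Fact 2.2 once $c$ is small enough.

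For (b), take $k=\lfloor\sqrt{N/(C\log_2r)}\rfloor$. Then $K^{-C}\ge2^{-N/k}\ge1/d$ and $\log d=O(\sqrt N)$. The total time is $2^{O(cN+\sqrt N)}$, which again contradicts Fact 2.2 for small $c$. ∎

## Appendix

**Organization.** Appendix A proves the facts about SoS moments and phase vectors. Appendix B proves the structure lemma, and Appendix C proves the upper bounds.

## A Certifiably Bounded Moments and Quadratic Phases

*Proof of Fact 2.3.* For $\theta\in(0,1)$, the binary form
$$\theta^{1-2j}x^{2j}+(1-\theta)^{1-2j}y^{2j}-(x+y)^{2j}$$
is nonnegative, and hence a sum of squares. Optimizing $\theta$ gives the triangle inequality. The bound for $TX$ follows from $\|T^\top v\|^2\le_{\rm sos}\|T\|_{\rm op}^2\|v\|^2$. Part 2 holds because an integral of squares of bounded degree is a sum of squares.

For part 3, let $a=\|X\|_{(j)}$ and $b=\|X'\|_{(j)}$, and view $v$ as a matrix. With $G$ an independent standard Gaussian,
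$$\mathbf E\langle v,X\otimes X'\rangle^{2j}\le_{\rm sos}b^{2j}\,\mathbf E\|v^\top X\|^{2j}=\frac{b^{2j}\,\mathbf E\langle vG,X\rangle^{2j}}{(2j-1)!!}\le_{\rm sos}\frac{(ab)^{2j}\,\mathbf E\|vG\|^{2j}}{(2j-1)!!}.$$
By Wick's formula, $\mathbf E\|vG\|^{2j}$ is a sum of $(2j-1)!!$ terms $\prod_i\operatorname{tr}((v^\top v)^{c_i})$ with $\sum_ic_i=j$. Each term equals $\langle v^{\otimes j},Pv^{\otimes j}\rangle$ for a permutation matrix $P$. This in turn equals $\|v\|^{2j}-\frac12\|v^{\otimes j}-Pv^{\otimes j}\|^2$. ∎

*Proof of Lemma 3.2.* Identify $\Omega$ with $\mathbb F_2^m$. The polynomial $\mathbf E\langle v,\chi\rangle^{2j}$ is the sum of $v_{a_1}\cdots v_{a_{2j}}$ over the tuples on which every polynomial of degree at most two sums to zero. For such a tuple, the rows of the matrix with columns $a_1,\dots,a_{2j}$ span a self-orthogonal code. Assign the tuple to one self-dual code $\mathcal C\subseteq\mathbb F_2^{2j}$ containing those rows.

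Fix an information set $S$ of $\mathcal C$. Its complement is an information set of $\mathcal C^\perp=\mathcal C$. A tuple assigned to $\mathcal C$ is thus determined by its restriction to $S$, and also by its restriction to $S^c$. Summing
$$\prod_iv_{a_i}\le_{\rm sos}\frac12\prod_{i\in S}v_{a_i}^2+\frac12\prod_{i\notin S}v_{a_i}^2$$
over these tuples shows that their total is $\le_{\rm sos}\|v\|^{2j}$. The number of self-dual codes of length $2j$ is $\prod_{i=1}^{j-1}(2^i+1)$ [MS77, Ch. 19]. This is $3$ for $j=2$, and at most $2^{j^2}$ in general. ∎

*Proof of Lemma 3.3.* The form $B(a,b)=q(a+b)+q(a)+q(b)+q(0)$ is a uniformly random alternating form on $L$. Expanding the square gives
$$\langle\chi,\mathbf 1_L\rangle^2=|L|\sum_{b\in\operatorname{rad}B}(-1)^{q(b)+q(0)} .$$
The exponent is linear on the radical, so the sum equals $1$ exactly when $B$ is nondegenerate. The stated product is the fraction of alternating forms that are nondegenerate [MS77, Ch. 15].

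Adding an affine function on $\Omega$ to $q$ leaves $B$ unchanged. Averaging over these functions gives conditional symmetry, and gives $\mathbf E[\chi(a)\chi(b)\mid B]=0$ for $a\ne b$. ∎

## B Proof of the Structure Lemma

Suppose (i) fails. The matrix $F:g\mapsto Y(g,\cdot)$ differs from $M$ by a matrix of rank at most one. Hence
$$F\text{ and all its submatrices are within Frobenius distance }\tau\text{ of rank at most }r+1. \tag{3}$$
The exponents written $O(1)$ below do not depend on $\tau$. We choose $\tau$ last, as a sufficiently high power of $1/K$.

Write $y(U)$ for the value of $Y$ on tuples spanning $U$, so that $|y(U)|\le1$. Define a linear functional on polynomials of degree at most $j$ in variables $(z_a)_{a\in\Omega}$ by
$$Y[z_{a_1}\cdots z_{a_i}]=y(\operatorname{span}(a_1,\dots,a_i)).$$
It respects the relations $z_a^2=z_a$ and $z_0=1$, and it has $Y[1]=0$. A *conjunction* is a product of literals $z_a$ or $1-z_a$. For $u\in\mathbb F^k$, let $\Omega_u=\{u\}\times\mathbb F^\ell$. Two distinct points of $\Omega_u$ span an inconsistent subspace.

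**Step 1: Few coordinates matter.** Let $\nu_a=\|Y(a,a,\cdot)\|$. Restrict $F$ to the columns in $\Omega_u$ and the rows whose first entry is in $\Omega_u$. The columns of this submatrix have disjoint supports and norms $\nu_a$. By (3), the values $\nu_a^2$ outside the largest $r+1$ sum to at most $\tau^2$. Taking the union over $u$ gives a set $A\ni0$ with
$$|A|\le(r+1)K+1,\qquad\sum_{a\notin A}\nu_a^2\le K\tau^2. \tag{4}$$

**Step 2: A heavy conjunction of low degree.** Let $m_i^2=\sum_{\dim U=i}y(U)^2$. Then $m_0=0$ and $\sum_{i\le j}m_i^2\ge r^{-j^2}$.

Let $r+2\le i\le j$, and fix linearly independent $u_1,\dots,u_i\in\mathbb F^k$. Let $T$ be the tensor with entries $Y[z_{a_1}\cdots z_{a_i}]$, where $a_l\in\Omega_{u_l}$. Consider the following submatrix of $F$, with $i\times i$ blocks. Its $l$-th column block is $\Omega_{u_l}$. Its $l$-th row block consists of the tuples $(a_{l'})_{l'\ne l}$, padded with zeros.

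Each diagonal block is a flattening of $T$. In an off-diagonal block, an entry vanishes unless its column index repeats an entry of its row index. Such a block therefore has Frobenius norm at most $m_{i-1}$.

The block-diagonal part has more than $r+1$ blocks, so its top $r+1$ singular values miss some block entirely. Its distance from rank $r+1$ is thus at least $\|T\|$. By (3), $\|T\|\le\tau+i\,m_{i-1}$. Every consistent subspace of dimension $i$ occurs in one of at most $K^i$ such tensors. Therefore
$$m_i\le K^{i/2}(\tau+i\,m_{i-1}).$$
For small $\tau$, this recursion forces $m_i\ge K^{-O(1)}$ for some $1\le i\le r+1$.

By (4), the subspaces not contained in $A$ contribute at most $K\tau^2$ to $m_i^2$. There are at most $|A|^i$ others. So some monomial has $|Y[z_{a_1}\cdots z_{a_i}]|\ge K^{-O(1)}$.

If some $a_l\notin L$, let $f_0$ be this monomial. Otherwise, use $Y[1]=0$ and the identity
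$$1-z_{a_1}\cdots z_{a_i}=\sum_lz_{a_1}\cdots z_{a_{l-1}}(1-z_{a_l}),$$
and let $f_0$ be the summand with the largest $|Y[\cdot]|$. In both cases, $f_0$ is a conjunction of degree at most $r+1$ with $|Y[f_0]|\ge K^{-O(1)}$. It contains a literal that is false at $z=\psi$.

**Step 3: Repeated splitting must stop.** Put $\theta=1/(10|A|)$. Say that a conjunction $f$ *splits* if there are conjunctions $\phi,\phi'$ of degree at most three that contain opposite literals and satisfy
$$|Y[f\phi]|\ge\theta|Y[f]|,\qquad|Y[f\phi']|\ge\theta|Y[f]| .$$
As long as $f_{i-1}$ splits, set $f_i=f_{i-1}\phi$ and $f_i'=f_{i-1}\phi'$. Let $\lambda_i$ be a literal of $\phi'$ whose opposite occurs in $\phi$.

Suppose this happens $r+2$ times. Then $Y[\lambda_if_l']=0$ for $i<l$, and $Y[\lambda_if_i']=Y[f_i']$. So the matrix $(Y[\lambda_if'_l])_{l,i\le r+2}$ is triangular. Its entries are bounded by a constant, and its diagonal entries are at least $K^{-O(1)}$ in absolute value. Comparing its determinant with its operator norm shows that its least singular value is at least $K^{-O(1)}$.

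On the other hand, this matrix equals $B_1FB_2$. The rows of $B_1$ are the coefficient vectors of the $f_l'$, and the columns of $B_2$ are those of the $\lambda_i$, all homogenized using $z_0$. Both matrices have bounded norm. For small $\tau$, this contradicts (3).

Hence some $f=f_i$ does not split. It has degree at most $4r+4$, and $|Y[f]|\ge K^{-O(1)}$.

**Step 4: Decoding a subspace.** Define $\mathcal F[\phi]=Y[f\phi]/Y[f]$, and put
$$h_a=\mathcal F[z_a],\qquad U=\{a:h_a>1/2\}.$$
Note that $h_0=1$.

Fix a set of at most three variables. The $\mathcal F$-values of the conjunctions assigning all of these variables sum to $1$. Since $f$ does not split, all but one have absolute value below $\theta$. The remaining one is at least $1-7\theta>0$. For each variable $z_a$ in the set, $h_a$ is within $4\theta$ of the bit that this conjunction assigns to $z_a$. So this conjunction is the one satisfied by $\mathbf 1_U$, and $|h_a-\mathbf 1_U(a)|\le4\theta$ for every $a$.

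If $c\in\operatorname{span}(a,b)$, then $\mathcal F[z_az_b(1-z_c)]=0$. Hence $U$ is a subspace. If $a,b,c$ span an inconsistent subspace, then $\mathcal F[z_az_bz_c]=0$. Hence $U$ is consistent. The literal of $f_0$ that is false at $\psi$ has $\mathcal F$-value $1$, so $U\ne L$. By (1), $|U|\le K/r$.

Since $f$ has boundedly many monomials, each of degree at most $j-2$, we have $|Y[fz_a]|\le O(1)\,\nu_a$. For small $\tau$, (4) then gives $\sum_{a\notin A}h_a^2\le1$. Consequently,
$$\|h\|^2\le(1+4\theta)^2|U|+16\theta^2|A|+1\le2|U|+2\le4K/r .$$

Finally, let $w\in\mathbb R^{\Omega^{j-1}}$ be the homogenized coefficient vector of $f$. Then $\langle w,\psi^{\otimes(j-1)}\rangle=f(\psi)=0$, so
$$\langle w,Mg\rangle=\langle w,Fg\rangle=Y[f]\,\langle h,g\rangle .$$
Since $\|w\|=O(1)$ and $|Y[f]|\ge K^{-O(1)}$, alternative (ii) holds. ∎

## C Proof of the Upper Bounds

Both parts of Proposition 1.5 use a relation "candidate $b$ fits batch $B$" and the following pruning step.

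**Lemma C.1 (Greedy Pruning).** Among $m$ batches, let $I$ be a set of at least $\alpha m/2$ batches that are all fitted by one candidate. Suppose every *bad* candidate fits fewer than $\alpha^2m/20$ batches of $I$. For $\lceil4/\alpha\rceil$ rounds, select a candidate that fits the most remaining batches, and delete those batches. Then some selected candidate is not bad.

*Proof.* Otherwise, since there are at most $5/\alpha$ rounds, more than $\alpha m/4$ batches of $I$ remain throughout. Every round then deletes more than $\alpha m/4$ batches, which is impossible. ∎

*Proof of Proposition 1.5(a).* Let $b\in\mathbb R^d$ fit $(X,y)$ if $|y-\langle b,X\rangle|\le2\sigma$. Let $I$ be the clean samples that $\beta^*$ fits. If $\|b-\beta^*\|>4\sigma/\delta$, then $b$ and $\beta^*$ both fit a clean sample with probability at most $\alpha/100$. These events have VC dimension $O(d)$. So the hypotheses of Lemma C.1 hold with probability $0.9$ for some $m=O(d/\alpha^3)$. ∎

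For part (b), let $j$ be the least even integer with $2.5^j\ge640/\alpha$, and keep only $n=50Hj$ samples from each batch. The next lemma uses the rounding by votes of [KKK19].

**Lemma C.2 (Halving Step).** Let $\|\beta^*\|\le1$ and $\sigma\le c_1$, for a small absolute constant $c_1$. Using $m=(dH)^{O(n)}$ batches and $(dH)^{O(n)}$ time, one can compute $m$ vectors such that, with probability $0.9$, at least $\alpha m/4$ of them are within $1/2$ of $\beta^*$.

*Proof.* For a batch $B$, define
$$P_B(b)=\prod_{(X,y)\in B}\Big(1-\frac{(y-\langle b,X\rangle)^2}{5H}\Big)^2 .$$
Put $\rho=\alpha e^{-j}/20$. By semidefinite programming, find a degree-$O(n)$ pseudo-expectation $\tilde{\mathbf E}$ satisfying $\|b\|^2\le1$ that maximizes $\sum_B\min(\tilde{\mathbf E}P_B,\rho)$. Output the vectors $\hat\beta_B=\tilde{\mathbf E}[P_Bb]/\tilde{\mathbf E}P_B$, taking $0$ if the denominator vanishes.

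We first bound the denominators from below. The negative part of $\log\big((1-\xi^2/(5H))^2\big)$ has mean $O(\sigma^2/H)$. By Markov's inequality, a clean batch has $P_B(\beta^*)\ge e^{-j}$ with probability $0.9$. With high probability there are at least $0.8\alpha m$ such batches, and at most $2\alpha m$ clean batches in total.

Mix the point mass at $\beta^*$ into $\tilde{\mathbf E}$ with weight $\alpha/20$. Each term of the objective loses at most $\alpha\rho/20$. Each batch with $P_B(\beta^*)\ge e^{-j}$ and $\tilde{\mathbf E}P_B<\rho/2$ gains at least $\rho/2$. By optimality, there are at most $0.1\alpha m$ batches of the latter kind. Hence at least $\alpha m/2$ clean batches have $\tilde{\mathbf E}P_B\ge\rho/2$.

Next put $x=\|b-\beta^*\|^2$. Independence and the certified fourth moment give, for a clean batch,
$$\mathbf EP_B\le_{\rm sos}\varphi(x)^n,\qquad\varphi(x)=1-\frac{2(x+\sigma^2)}{5H}+\frac{(x+\sigma^2)^2}{25H}.$$
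On $[0,4]$, we have $0\le\varphi(x)\le e^{-x/(5H)}$, and so $x^j\varphi(x)^n\le(10e)^{-j}$. This univariate inequality has an SoS proof from $0\le x\le4$, which in turn follows in SoS from $\|b\|^2\le1$.

The coefficients of $x^jP_B$ have variance $(dH)^{O(n)}$, and all pseudo-moments of monomials lie in $[-1,1]$. By Chebyshev's inequality, the average of $\tilde{\mathbf E}[x^jP_B]$ over the clean batches is therefore at most $2(10e)^{-j}$ with high probability. All but $\alpha m/4$ clean batches then have $\tilde{\mathbf E}[x^jP_B]\le16(10e)^{-j}$.

For the at least $\alpha m/4$ batches satisfying both bounds, Jensen's inequality for pseudo-expectations gives
$$\|\hat\beta_B-\beta^*\|^{2j}\le\frac{\tilde{\mathbf E}[x^jP_B]}{\tilde{\mathbf E}P_B}\le\frac{640}{\alpha\,10^{j}}\le4^{-j}.\qquad∎$$

*Proof of Proposition 1.5(b).* Suppose a finite list $\mathcal L$ contains some $b_0$ within $\epsilon\ge\sigma$ of $\beta^*$. Put $T=26\sqrt H\epsilon$. Let $b$ fit a batch if at most $n/(32H)$ of its residuals exceed $T$ in absolute value. By Markov's inequality, $b_0$ fits a clean batch with probability $0.9$.

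If $\|b-b_0\|>3T$, the Paley–Zygmund inequality gives $\Pr[|\langle b-b_0,X\rangle|>2T]\ge1/(4H)$. By a Chernoff bound, $b$ and $b_0$ both fit a clean batch with probability at most $e^{-n/(15H)}\le\alpha/100$. Take $O(\alpha^{-3}\log(|\mathcal L|/\zeta))$ fresh batches. With probability $1-\zeta$, Lemma C.1 then prunes $\mathcal L$ to size $O(1/\alpha)$, with error at most $79\sqrt H\epsilon$.

We now iterate as in [DKKLP25], starting from the list $\{0\}$. For each candidate, recenter and rescale the labels, run Lemma C.2 $O(\log(1/\zeta))$ times, and keep $O(1/\alpha)$ random outputs from each run. With probability $1-\zeta$, this halves the error bound, as long as that bound exceeds $\sigma/c_1$.

Prune after every $\lceil\log_2(158\sqrt H)\rceil$ halvings, and once more at the end. Each such phase at least halves the error bound. After $O(\log(R/\sigma))$ phases, the error is $O(\sqrt H\sigma)$. Taking $1/\zeta$ to be a large multiple of the number of steps gives the stated success probability and running time. ∎
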